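\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rel}{\mathrel{\triangleright}}

\begin{document}

\title{Short Proofs for Non-Termination Sets of Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dai and Xia proved that the inputs on which a homogeneous linear loop with three variables runs forever need not form a semi-algebraic set. We prove this in a few lines. On a suitable parabola of inputs, a diagonal loop recognizes the powers of two among the integers, which no Tarski formula can do. The proof covers strict and non-strict guards, and real as well as integer inputs. We also give a short correctness proof of their algorithm for homogeneous loops with two variables and strict guards.

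\keywords{Linear loop, non-termination set, semi-algebraic set, Tarski formula, linear recurrence}
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a program stops is a basic question of verification. It is undecidable for general programs, so much work has gone into restricted classes, and in particular into single loops with linear guards and linear updates.

Tiwari \cite{Tiw04} showed how to decide whether such a loop stops on every real input. Braverman \cite{Bra06} treated rational inputs, and integer inputs for homogeneous loops. Ouaknine, Sousa Pinto and Worrell \cite{OPW15} treated integer inputs for diagonalizable update matrices. A recent survey is \cite{BGOW25}.

When a loop can run forever, one would like a description of the set $\NT$ of inputs on which it does. Dai and Xia \cite{DX12} proved two theorems about this set. The first is that an explicit algorithm computes $\NT$ for homogeneous loops with two variables and strict guards. The second, which is our main concern, is that with three variables $\NT$ need not be semi-algebraic. Their proof of the second theorem, the only one we know of, goes through five lemmas on a loop with update matrix $\diag(2,3,5)$. It shows by induction that a backward orbit stays in the boundary of $\NT$. It then uses the multiplicative independence of $2$, $3$ and $5$ to show that no non-zero polynomial in three variables vanishes at infinitely many points of that orbit.

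We replace this argument by the identity
\[
t^2-2t\cdot 2^k+4^k=(2^k-t)^2
\]
and the fact that a polynomial in one variable eventually has constant sign. No topology and no multiplicative independence are needed. The device of choosing inputs so that the guard value, as a function of time, has prescribed roots is taken from earlier work. Karimov, Kelmendi, Ouaknine and Worrell \cite[Section~5]{KKOW22}, \cite[Section~3]{KKOW24} use the sequences $(k-y_1)\cdots(k-y_d)$ in this way, in reductions from Hilbert's tenth problem. Our observation is that a single double root already gives the theorem of Dai and Xia. Since our loop differs from theirs, we add a separate short argument that covers their loop too.

For completeness we also reprove the two-variable theorem, for which \cite{DX12} uses ten lemmas. We read it as a statement about positive solutions of a second-order recurrence. Positivity for such recurrences was decided by Halava, Harju and Hirvensalo \cite{HHH06}. For positive trace and determinant, the criterion we use is recorded as folklore by Pei, Wang and Wang \cite[Corollary~3.3]{PWW23}. We claim no novelty for the criterion, but we prove it in full. None of our proofs depends on a cited result.

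Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:two} deals with two variables. Section~\ref{sec:more}, which does not use Section~\ref{sec:two}, proves that $\NT$ need not be semi-algebraic. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\N=\{0,1,2,\dots\}$. A \emph{homogeneous linear loop} with one guard is a program
\[
{\rm while}\ (B\vec{x}\rel 0)\ \{\vec{x}:=A\vec{x}\},
\]
where $\vec{x}\in\R^n$, $A$ is a real $n\times n$ matrix, $B$ is a real row vector, and $\rel$ is either $>$ (a \emph{strict} guard) or $\geq$ (a \emph{non-strict} guard). Inputs are column vectors, although we write them in a row.

\begin{definition}
Put $u_k(\vec{x})=BA^k\vec{x}$. The \emph{non-termination set} of the loop is
\[
\NT=\{\vec{x}\in\R^n \mid u_k(\vec{x})\rel 0 \text{ for all } k\in\N\}.
\]
\end{definition}

We write $u_k$ when the input is understood. A conjunction of guards gives the intersection of the corresponding sets, so it is enough to compute $\NT$ for one guard.

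\begin{definition}
A \emph{Tarski formula} is a finite Boolean combination of conditions $f>0$ and $f=0$, with $f\in\R[x_1,\dots,x_n]$. A subset of $\R^n$ is \emph{semi-algebraic} if some Tarski formula defines it.
\end{definition}

Thus the truth value of a Tarski formula at a point depends only on the signs (positive, negative or zero) of finitely many polynomials there.

\section{Two-variable case}\label{sec:two}

In this section $n=2$ and the guard is strict. The following proposition describes $\NT$ by conditions on $u_0=B\vec{x}$ and $u_1=BA\vec{x}$. Its first assertion is a special case of a result of Tiwari \cite{Tiw04}.

\begin{proposition}\label{prop:two}
If $A$ has no positive eigenvalue, then $\NT=\emptyset$. Otherwise its eigenvalues are real, say $\lambda\geq\mu$ with $\lambda>0$, and
\[
\NT=\begin{cases}
\{\vec{x}\mid u_0>0,\ u_1\geq\mu u_0\} & \text{if } \mu>0,\\
\{\vec{x}\mid u_0>0,\ u_1>0\} & \text{if } {-\lambda}\leq\mu\leq 0,\\
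\{\vec{x}\mid u_0>0,\ u_1=\lambda u_0\} & \text{if } \mu<-\lambda.
\end{cases}
\]
\end{proposition}

This formula already computes $\NT$. The algorithm {\tt NonTermination} of \cite{DX12} mostly returns spanning rays in place of inequalities. In our notation it runs as follows, stopping at the first output.

\begin{enumerate}
\item If $B=0$ or $A$ has no positive eigenvalue, output $\emptyset$.
\item Pick $\vec{v}\neq 0$ with $B\vec{v}=0$ and $BA\vec{v}\geq 0$. If $BA\vec{v}=0$, pick $\vec{z}$ with $B\vec{z}>0$, and output $\{\vec{x}\mid B\vec{x}>0\}$ or $\emptyset$ according as $BA\vec{z}>0$ or not.
\item If $\mu=0$, output $\{\vec{x}\mid B\vec{x}>0,\ BA\vec{x}>0\}$.
\item If $\mu>0$, pick an eigenvector $\vec{w}$ for $\mu$ with $B\vec{w}\geq 0$, and output $\{s\vec{v}+t\vec{w}\mid s\geq 0,\ t>0\}$.
\item If $-\lambda\leq\mu<0$, output $\{s\vec{v}+tA^{-1}\vec{v}\mid s>0,\ t>0\}$.
\item If $\mu<-\lambda$, pick an eigenvector $\vec{w}$ for $\lambda$ with $B\vec{w}>0$, and output $\{t\vec{w}\mid t>0\}$.
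\end{enumerate}

Let $\chi(r)=r^2-\tau r+\delta$ be the characteristic polynomial of $A$. Since $A^2=\tau A-\delta I$, we have
\begin{equation}\label{eq:rec}
u_{k+2}=\tau u_{k+1}-\delta u_k .
\end{equation}
We need one lemma. Its proof is the classical argument with consecutive ratios; compare \cite[Example~4.1]{PWW23}.

\begin{lemma}\label{lem:ratio}
If $\delta>0$ and $\vec{x}\in\NT$, then $A$ has an eigenvalue in $(0,u_1/u_0]$.
\end{lemma}

\begin{proof}
The ratios $r_k=u_{k+1}/u_k$ are positive, and \eqref{eq:rec} gives
\[
\chi(r_k)=r_k(r_k-r_{k+1}).
\]
Suppose that $\chi$ has no root in $(0,r_0]$. As $\chi(0)=\delta>0$, it is then positive on $[0,r_0]$. By induction the $r_k$ decrease, so they have a limit $r\in[0,r_0]$. The displayed identity gives $\chi(r)=0$, a contradiction. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:two}]
Suppose that $A$ has no positive eigenvalue. If $\delta>0$, then $\NT=\emptyset$ by Lemma~\ref{lem:ratio}. If $\delta\leq 0$, the eigenvalues are real and non-positive, so $\delta=0$ and $\tau\leq 0$. Then $u_1$ and $u_2=\tau u_1$ cannot both be positive.

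In the other cases $\tau=\lambda+\mu$ and $\delta=\lambda\mu$, so \eqref{eq:rec} gives by induction
\begin{align}
u_{k+1}-\mu u_k&=\lambda^k(u_1-\mu u_0),\label{eq:a}\\
u_{k+1}-\lambda u_k&=\mu^k(u_1-\lambda u_0).\label{eq:b}
\end{align}

Case $\mu>0$. The stated conditions are necessary by Lemma~\ref{lem:ratio}. They are sufficient because \eqref{eq:a} then gives $u_{k+1}\geq\mu u_k$ for all $k$.

Case $-\lambda\leq\mu\leq 0$. The coefficients $\tau$ and $-\delta$ in \eqref{eq:rec} are non-negative and not both zero. Hence all $u_k$ are positive exactly when $u_0$ and $u_1$ are.

Case $\mu<-\lambda$. If $\vec{x}\in\NT$, then \eqref{eq:a} gives $0<u_{k+1}<\lambda^k(u_1-\mu u_0)$. So the left side of \eqref{eq:b} is $O(\lambda^k)$, and $|\mu|>\lambda$ forces $u_1=\lambda u_0$. Conversely, if $u_0>0$ and $u_1=\lambda u_0$, then \eqref{eq:b} gives $u_k=\lambda^k u_0>0$. \qed
\end{proof}

It remains to translate the inequalities into rays.

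\begin{theorem}[Dai and Xia]\label{th:two}
For every homogeneous linear loop with two variables and one strict guard, {\tt NonTermination} outputs $\NT$.
\end{theorem}

\begin{proof}
The case $B=0$ is trivial, and Proposition~\ref{prop:two} covers the rest of Step~1 and Step~3. If $BA\vec{v}=0$ in Step~2, then $BA$ vanishes on $\ker B=\R\vec{v}$. So $BA=cB$ with $c=BA\vec{z}/B\vec{z}$. Then $u_k=c^ku_0$, and the output is correct.

After Step~2 we have $BA\vec{v}>0$, so no eigenvector lies in $\ker B$. Hence in Steps~4 and~6 the vector $\vec{w}$ exists, $B\vec{w}>0$, and $\vec{v},\vec{w}$ form a basis. If $\nu$ is the eigenvalue of $\vec{w}$, the input $s\vec{v}+t\vec{w}$ has
\[
u_0=t\,B\vec{w},\qquad u_1-\nu u_0=s\,BA\vec{v}.
\]
In Step~5 we have $\delta<0$ and $A^{-1}=(\tau I-A)/\delta$, so $BA^{-1}\vec{v}=-BA\vec{v}/\delta>0$. Hence $\vec{v},A^{-1}\vec{v}$ form a basis, and the input $s\vec{v}+tA^{-1}\vec{v}$ has
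\[
u_0=t\,BA^{-1}\vec{v},\qquad u_1=s\,BA\vec{v}.
\]
In all three steps the output is therefore the set in Proposition~\ref{prop:two}. \qed
\end{proof}

\begin{example}
The worked example of \cite{DX12} has $B=(4,1)$ and $A=\left(\begin{smallmatrix}-2&4\\4&0\end{smallmatrix}\right)$. Here $\lambda=\sqrt{17}-1$ and $\mu=-\sqrt{17}-1<-\lambda$. So $\NT$ is given by $4x_1+x_2>0$ and $-4x_1+16x_2=\lambda(4x_1+x_2)$. This is the open ray through $(4,1+\sqrt{17})$.
\end{example}

\section{More variables}\label{sec:more}

\begin{theorem}[Dai and Xia]\label{th:main}
The set $\NT$ need not be semi-algebraic. More precisely, for every $n\geq 3$ and for either choice of $\rel$, there is a homogeneous linear loop with $n$ variables, one guard, integer coefficients and a diagonal update matrix whose non-termination set is not semi-algebraic.
\end{theorem}

\begin{remark}
The loops of \cite{DX12} are defined with strict guards, while the counterexample there has a non-strict guard. The proof below treats both at once.
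\end{remark}

\begin{proof}[of Theorem~\ref{th:main}]
Take the loop
\[
{\rm while}\ (x_1+x_2+x_3\rel 0)\ \{(x_1,x_2,x_3):=(x_1,\,2x_2,\,4x_3)\},
\]
which leaves any further variables unchanged. On the input
$\vec{p}(t)=(2t^2-1,\,-4t,\,2,\,0,\dots,0)$ we have
\[
u_k=2t^2-1-4t\cdot 2^k+2\cdot 4^k=2(2^k-t)^2-1 .
\]
For an integer $t$, this is $-1$ if $t=2^k$ and at least $1$ otherwise. Hence, for integers $t$,
\begin{equation}\label{eq:pow}
\vec{p}(t)\in\NT\iff t\notin\{1,2,4,8,\dots\}.
\end{equation}
Suppose that a Tarski formula with polynomials $f_1,\dots,f_m$ defines $\NT$. Each $f_i(\vec{p}(t))$ is a polynomial in $t$, possibly zero, so its sign is constant for large $t$. Then $\vec{p}(t)\in\NT$ is either true for all large $t$ or false for all large $t$. This contradicts \eqref{eq:pow}. \qed
\end{proof}

\begin{remark}
The points $\vec{p}(t)$ in \eqref{eq:pow} have integer coordinates. So the proof shows more: no semi-algebraic set agrees with the $\NT$ of this loop even on $\Z^n$.
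\end{remark}

\begin{remark}
The same argument shows that Section~\ref{sec:two} needs homogeneity. Start the two-variable affine loop
\[
{\rm while}\ (x_1>0)\ \{(x_1,x_2):=(x_1+x_2,\,x_2+2)\}
\]
at $(t^2,1-2t)$ with $t\in\R$. The $k$-th iterate is $((k-t)^2,\,2(k-t)+1)$, so the loop stops exactly when $t\in\N$. Its non-termination set is therefore not semi-algebraic.
\end{remark}

The proof of Theorem~\ref{th:main} is complete and does not use what follows. Dai and Xia obtained the theorem from the particular loop with $A=\diag(2,3,5)$, $B=(1,2,1)$ and a non-strict guard \cite[Proposition~3]{DX12}. The next proposition recovers that statement too. As in their proof, we follow a backward orbit and consider a polynomial that vanishes on the boundary of $\NT$. We then use the familiar fact that a non-zero polynomial cannot vanish on infinitely many planes, so the arithmetic of the eigenvalues plays no part.

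\begin{proposition}\label{prop:diag}
Let $A=\diag(a,b,c)$ with $0<a<b<c$, and let $B$ have no zero entry. For either choice of $\rel$, the set $\NT$ is not semi-algebraic.
\end{proposition}

\begin{proof}
After multiplying the variables by non-zero constants, we may assume that $u_j(\vec{x})=a^jx_1+b^jx_2+c^jx_3$. Suppose that a Tarski formula defines $\NT$, and let $F\neq 0$ be the product of the non-zero polynomials in it. Near a point where $F$ does not vanish, the formula has constant truth value. So $F$ vanishes on the boundary of $\NT$.

Write $b=a^{\theta}c^{1-\theta}$ with $0<\theta<1$. Fix $k\in\N$ and put $\vec{q}=A^{-k}(\theta,-1,1-\theta)$. By the weighted inequality of arithmetic and geometric means,
\[
u_j(\vec{q})=\theta a^{j-k}+(1-\theta)c^{j-k}-b^{j-k}
\]
is zero for $j=k$ and positive for $j\neq k$. There is an open ball $U$ around $\vec{q}$ on which all $u_j$ with $j\neq k$ are positive. Indeed, $c^{-j}u_j(\vec{x})\to x_3$ uniformly on bounded sets and the third coordinate of $\vec{q}$ is positive. This handles all large $j$, and continuity handles the finitely many others.

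Inside $U$, the set $\NT$ is thus the half-space $u_k\rel 0$. So $F$ vanishes on an open disc of the plane $u_k=0$, and hence on the whole plane. This means that the linear form $u_k$ divides $F$. But $k$ was arbitrary and the forms $u_0,u_1,\dots$ are pairwise non-proportional, which contradicts $F\neq 0$. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

Both theorems of Dai and Xia can be read off from the sequence of guard values. For a homogeneous loop with two variables and one strict guard, positivity of this sequence comes down to linear conditions on its first two terms. With three variables the sequence can be $2(2^k-t)^2-1$. The loop then tests whether the integer $t$ is a power of two, so no Tarski formula describes its non-termination set.

\begin{thebibliography}{9}

\bibitem{BGOW25}
A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell: Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

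\bibitem{Bra06}
M. Braverman: Termination of integer linear programs. {\it CAV} 2006, 372--385.

\bibitem{DX12}
L. Dai and B. Xia: Non-termination sets of simple linear loops. arXiv:1206.0232, 2012.

\bibitem{HHH06}
V. Halava, T. Harju and M. Hirvensalo: Positivity of second order linear recurrent sequences. {\it Discrete Applied Mathematics}, {\bf 154}: 447--451, 2006.

\bibitem{KKOW22}
T. Karimov, E. Kelmendi, J. Ouaknine and J. Worrell: What's decidable about discrete linear dynamical systems? arXiv:2206.11412, 2022.

\bibitem{KKOW24}
T. Karimov, E. Kelmendi, J. Ouaknine and J. Worrell: Multiple reachability in linear dynamical systems. arXiv:2403.06515, 2024.

\bibitem{OPW15}
J. Ouaknine, J. Sousa Pinto and J. Worrell: On termination of integer linear loops. {\it SODA} 2015. arXiv:1407.1891.

\bibitem{PWW23}
Y. Pei, Y. Wang and Y. Wang: Positivity problem of three-term recurrence sequences. arXiv:2301.02054, 2023.

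\bibitem{Tiw04}
A. Tiwari: Termination of linear programs. {\it CAV} 2004, {\it LNCS 3114}, 70--82.

\end{thebibliography}
\end{document}
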